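# Dempster-Shafer theory on modular concept lattices and the laws of projective geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which laws of a finite concept lattice can be kept when its belief and plausibility functions are represented as inner and outer measures along an embedding that preserves meets, joins and bounds. For modular lattices the answer is geometric. If a class of finite modular lattices represents every belief function and every plausibility function on its members, then its identities are exactly those of a class of finite projective geometries. If it represents every pair of inner and outer measures jointly, and has a member with at least three elements, then its identities are exactly those of all subspace lattices over some set of finite prime fields. All these sets of identities occur. We also characterize the finite modular lattices whose belief functions can be represented inside their own powers, and exhibit a belief function on a modular lattice which has no modular representation.

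## 1 Introduction

*Belief functions as inner measures.* The belief and plausibility functions of Dempster-Shafer theory [17] have a probabilistic semantics. Fagin and Halpern [4, Theorem 3.3] proved that a belief function on a finite Boolean algebra becomes an inner measure once the algebra is embedded in a suitable larger one.

*From sets to concepts.* Belief functions on lattices were studied by Barthélemy [1] and Grabisch [10]. Zhou [18] showed that belief functions on finite distributive lattices extend to Boolean algebras, so the theorem of Fagin and Halpern covers them too (see also [2]). The concept lattices of databases [9] need not be distributive. For these, Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg [7] introduced conceptual probability spaces, and proved a representation theorem along an embedding that preserves meets [7, Theorem 3.4].

*Keeping the laws.* The Boolean representation preserves both connectives, and the larger algebra obeys the same laws as the smaller one. The algebraic construction of [7] retains the second feature, since its output is a sublattice of a power of its input, but it gives up joins. It is also easy to keep joins and give up the laws (Lemma 2.4). We ask when one can keep both. In other words, which logics of concepts contain the probability spaces needed to interpret their own belief and plausibility functions?

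*Results.* We study this question for finite modular lattices, with embeddings that preserve meets, joins and bounds.

1. All belief functions on a finite modular lattice $L$ can be represented inside powers of $L$ if and only if $L$ embeds in a product of projective geometries which are intervals of $L$ (Theorem 3.3).
2. A class of finite modular lattices which represents all belief functions and all plausibility functions on its members has the same identities as the projective geometries that its members contain (Theorem 3.4).
3. Suppose that such a class represents inner and outer measures jointly, and has a member with at least three elements. Then its identities are those of the subspace lattices of all dimensions over some set of finite prime fields. If the class is closed under finite products, there is just one field (Theorem 3.8).

In (2) and (3), all the sets of identities described do occur. Modularity is essential: every nontrivial lattice identity has a nontrivial consequence whose finite models represent inner and outer measures jointly (Proposition 3.11).

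*Methodology.* We iterate the representation and study the limit lattice, which need not be complemented or have atoms. The closest lattice-theoretic results are Frink's embedding theorem for complemented modular lattices [6], which we use, and the examples of Hall and Dilworth [12] of modular lattices with no complemented modular extension. Lemma 3.6 adapts to our limit lattices the familiar reduction of an identity to finitely many points (cf. [14]). Lemma 3.7 is a lattice version of the inversion of essential inclusions in module theory (cf. [8]).

*Structure of the paper.* In Section 2, we reduce representations to complementary pairs of elements. In Section 3, we prove the results above. In Section 4, we discuss a small database whose own laws cannot all be kept. In Section 5, we give one for which even the modular law cannot be kept. Section 6 states what remains open.

## 2 Order-theoretic analysis of representations

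In this section, we fix the terminology and describe inner and outer measures one atom at a time.

*Conventions.* Every finite lattice is isomorphic to a concept lattice [9], so we work directly with lattices. Their bounds are written $0$ and $1$, and we assume $0\neq 1$. Homomorphisms and embeddings preserve binary meets and joins. An *extension* of $L$ is a lattice which contains $L$ as a sublattice and has the same bounds. Identities are in the language $\{\wedge,\vee\}$, and classes of lattices are closed under isomorphism. We write $c\prec d$ if $d$ covers $c$.

*Belief and plausibility functions.* A *belief function* and a *plausibility function* on a finite lattice $L$ are maps of the respective forms
$$\mathsf{bel}(c)=\sum_{d\le c}\mathsf m(d),\qquad \mathsf{pl}(c)=\sum_{e\,:\,c\not\le e}\mathsf n(e),$$
where $\mathsf m$ and $\mathsf n$ are probability distributions on $L\setminus\{0\}$ and $L\setminus\{1\}$. By Möbius inversion, the *masses* $\mathsf m$ and $\mathsf n$ are unique. These are the normalized monotone functions satisfying the usual inclusion-exclusion inequalities and their duals (cf. [2, Section 2.3]).

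**Remark 1.** In [7], plausibility is instead derived from $\mathsf m$. When the bottom concept is empty, it is $c\mapsto\sum\{\mathsf m(d)\mid d\wedge c\ne0\}$. On distributive lattices this is a plausibility function in the sense above. In general it cannot be represented if joins are to be preserved. For instance, let $M_3$ be the five-element lattice with three atoms, and put all the mass on one atom. The function then vanishes on two elements whose join is $1$, which no outer measure does.

**Definition 2.1.** A *representation over* a finite lattice $L$ is a conceptual probability space $(L',\mathbb A,\mu)$ in which $L'$ is a finite extension of $L$. Thus $\mathbb A$ is a Boolean sublattice of $L'$ containing $0$ and $1$, and $\mu$ is a probability measure on $\mathbb A$. It *induces* on $L$ the pair of functions
$$\mu_*(c)=\max\{\mu(a)\mid a\in\mathbb A,\ a\le c\},\qquad \mu^*(c)=\min\{\mu(a)\mid a\in\mathbb A,\ c\le a\}.$$
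A belief function is *represented in* $L'$ if it equals such a $\mu_*$. A plausibility function is represented in $L'$ if it equals such a $\mu^*$.

*Complementary pairs.* A *complementary pair* in an extension of $L$ is a pair $(a,b)$ with $a\ne0$, $a\wedge b=0$ and $a\vee b=1$. Its *type over* $L$ is the unique $(d,e)\in L^2$ such that, for all $c\in L$,
$$a\le c\iff d\le c,\qquad\qquad c\le b\iff c\le e.$$
Since $a\not\le b$, every type satisfies $d\not\le e$.

**Lemma 2.2.** *Let $L$ be a finite lattice.*

1. *In a representation over $L$, let $a_1,\dots,a_k$ be the atoms of $\mathbb A$, with complements $b_i\in\mathbb A$. Let $(d_i,e_i)$ be the type of $(a_i,b_i)$, and $\lambda_i:=\mu(a_i)$. Then, for $c\in L$,*
$$\mu_*(c)=\sum_{i\,:\,d_i\le c}\lambda_i,\qquad \mu^*(c)=\sum_{i\,:\,c\not\le e_i}\lambda_i. \tag{1}$$
2. *Conversely, let $(a_i,b_i)$ have type $(d_i,e_i)$ in a finite extension $L_i$ of $L$, for $1\le i\le k$, and let $(\lambda_i)$ be a probability vector. Then the pair (1) is induced by a representation in $\prod_i L_i$.*

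*Proof.* (1) The greatest element of $\mathbb A$ below $c$ is the join of the $a_i\le c$. The least element of $\mathbb A$ above $c$ is the meet of the $b_i\ge c$, which is the join of the $a_i$ with $c\not\le b_i$.

(2) Embed $L$ diagonally and let $\mathbb A:=\prod_i\{0,a_i,b_i,1\}$. Give measure $\lambda_i$ to the atom with $a_i$ in coordinate $i$ and $0$ elsewhere, and measure zero to the remaining atoms. The $i$-th atom and its complement have type $(d_i,e_i)$, so item 1 applies. ∎

Masses are unique, so a lattice in which $\mathsf{bel}$ is represented contains a pair of type $(d,\cdot)$ whenever $\mathsf m(d)>0$. Likewise, a lattice in which $\mathsf{pl}$ is represented contains a pair of type $(\cdot,e)$ whenever $\mathsf n(e)>0$.

**Corollary 2.3.** *If $C$ is a finite complemented extension of $L$, then every belief function and every plausibility function on $L$ is represented in a finite power of $C$.*

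*Proof.* If $d\neq0$ and $e\ne1$ have complements $d',e'\in C$, then $(d,d')$ has type $(d,\cdot)$ and $(e',e)$ has type $(\cdot,e)$. Apply Lemma 2.2(2). ∎

Given $u<v$ in a lattice, we can *insert* a new element $z$ between them, declaring $x<z$ iff $x\le u$, and $z<x$ iff $v\le x$. The result is an extension in which $z\vee x=v\vee x$ for old elements $x\not\le u$, and dually.

**Lemma 2.4.** *Every $(d,e)\in L^2$ with $d\not\le e$ is the type of a complementary pair in an extension obtained from $L$ by two insertions.*

*Proof.* Insert $a$ between $0$ and $d$, and then $b$ between $e$ and $1$. The atom $a$ is not below the coatom $b$, because $d\not\le e$. Hence $(a,b)$ is a complementary pair, and its type is $(d,e)$ by construction. ∎

Using the types $(d,0)$ and $(1,e)$, we see that every belief function and every plausibility function has some representation. Insertions, however, can destroy laws such as modularity.

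**Definition 2.5.** Let $\mathcal K$ be a class of finite lattices.

- $\mathcal K$ has the *separate representation property* if every belief function and every plausibility function on a member of $\mathcal K$ is represented in a member of $\mathcal K$.
- $\mathcal K$ has the *joint representation property* if, for every $L\in\mathcal K$, each pair $(\mu_*,\mu^*)$ induced by an arbitrary representation over $L$ is also induced by a representation in a member of $\mathcal K$.

The joint property says that the laws of $\mathcal K$ impose no additional constraint linking inner and outer measures. By the preceding observation, it implies the separate property.

It is strictly stronger. Finite distributive lattices have the separate property by Corollary 2.3. Now let $x,y,z$ be the atoms of $M_3$, and take $L=\{0,x,y,1\}$, $\mathbb A=\{0,z,x,1\}$ and $\mu(z)=1$. Then $\mu^*(x)=\mu_*(y)=0$. This cannot happen in a distributive extension of $L$, where every element disjoint from $x$ lies below $y$.

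## 3 Modular conceptual probability spaces

In Section 3.1, we collect the necessary lattice theory. In Section 3.2, we keep all the laws of a single modular lattice. In Sections 3.3 and 3.4, we treat the two properties of Definition 2.5. In Section 3.5, we drop modularity.

### 3.1 Preliminaries and definitions

*Modular lattices and geometries.* A lattice is *modular* if $x\le z$ implies $x\vee(y\wedge z)=(x\vee y)\wedge z$. A *projective geometry* is the lattice of subspaces of a nonempty projective space whose lines have at least three points. Single points and single lines are allowed. The finite projective geometries are exactly the finite simple complemented modular lattices. We write $\mathrm{Sub}(V)$ for the subspace lattice of a vector space $V$.

We use the following classical facts (see [11]).

- **(F1)** A finite modular lattice is complemented iff $1$ is a join of atoms, iff $0$ is a meet of coatoms. It is then a direct product of projective geometries, and each element is a join of atoms. Intervals of complemented modular lattices are complemented.
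- **(F2)** A finite modular lattice is a subdirect product of simple lattices.
- **(F3)** Every complemented modular lattice embeds in a direct product of projective geometries (Frink [6]). A projective geometry of length at least $4$, possibly infinite, is isomorphic to $\mathrm{Sub}(V)$ for a vector space $V$ over a division ring (Veblen and Young).
- **(F4)** A lattice and its lattice of ideals satisfy the same identities.
- **(F5)** In any lattice, if the join of two congruences identifies a pair $c\prec d$, then one of them does. To see this, apply $x\mapsto(x\vee c)\wedge d$ to a connecting sequence.

*Diamonds.* Two elements are *disjoint* if their meet is $0$. A *diamond* is a triple of nonzero, pairwise disjoint elements, any two of which have the same join. It generates a copy of the simple lattice $M_3$.

**Lemma 3.1.** *In a modular lattice, let $u,v,w$ be pairwise disjoint with $0\ne u\le v\vee w$. Then*
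$$u,\qquad v':=v\wedge(u\vee w),\qquad w':=w\wedge(u\vee v)$$
*form a diamond. If one member of a diamond is an atom, then so are the others.*

*Proof.* Put $t:=(u\vee v)\wedge(u\vee w)$. Modularity gives $u\vee v'=u\vee w'=t$ and $v'\vee w'=t\wedge(v\vee w)=t$. If $v'=0$, then $u=t=w'$, contradicting $u\wedge w=0$. Likewise $w'\neq0$. Finally, in a diamond $(x,y,z)$ we have $[0,x]\cong[z,x\vee z]=[z,y\vee z]\cong[0,y]$. ∎

The next lemma is the standard description of the lattice generated by a von Neumann frame.

**Lemma 3.2.** *Let $V$ be a vector space over a prime field $F$, and $k\ge3$. Let $x_1,\dots,x_k$ be independent subspaces, and let $(x_1,x_j,c_j)$ be a diamond for $2\le j\le k$. Then the $x_i$ and $c_j$ generate a lattice isomorphic to $\mathrm{Sub}(F^k)$.*

*Proof.* Each $c_j$ is the graph of an isomorphism $x_1\to x_j$. So we may identify $\bigoplus_i x_i$ with $W\otimes F^k$, where $W\ne0$, in such a way that $x_i=W\otimes F\epsilon_i$ and $c_j=W\otimes F(\epsilon_1-\epsilon_j)$ for the standard basis $(\epsilon_i)$. The map $U\mapsto W\otimes U$ is a lattice embedding. It remains to see that the points $F\epsilon_i$ and $F(\epsilon_1-\epsilon_j)$ generate $\mathrm{Sub}(F^k)$.

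They include a quadrangle of each plane $\langle\epsilon_1,\epsilon_i,\epsilon_j\rangle$, and over a prime field a quadrangle generates the whole plane. Hence they generate every $F(\epsilon_i+\lambda\epsilon_j)$. The point spanned by $\sum_i\lambda_i\epsilon_i$, where $\lambda_r=1$, is the intersection over $j\ne r$ of the subspaces $F(\epsilon_r+\lambda_j\epsilon_j)+\sum_{i\ne r,j}F\epsilon_i$. ∎

### 3.2 Representing belief inside powers of the concept lattice

We first ask that $L'$ embed in a finite power of $L$, as it does in [7]. This ensures that $L'$ satisfies every identity and quasi-identity of $L$.

**Theorem 3.3.** *For a finite modular lattice $L$, the following are equivalent.*

- *(a) Every belief function on $L$ is represented in a lattice which embeds in a finite power of $L$.*
- *(b) The same holds for every plausibility function on $L$.*
- *(c) $L$ embeds in a finite product of projective geometries, each isomorphic to an interval of $L$.*

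*If $L$ is simple, these conditions hold iff $L$ is a projective geometry.*

*Proof.* Condition (b) is condition (a) for the dual lattice, and (c) is self-dual. So it is enough to compare (a) and (c).

Assume (c). In the given product, let $C$ be the interval between the images of $0$ and $1$. By (F1), $C$ is a complemented extension of $L$, and it embeds in a finite power of $L$. Corollary 2.3 gives (a).

Assume (a), and fix $y<x$ in $L$. Consider the pairs $(\pi,\eta)$ in which $\eta$ is an endomorphism of $L$, $\pi$ is a homomorphism of $L$ onto a simple lattice $S$, and $\pi\eta(x)\ne\pi\eta(y)$. Such pairs exist by (F2). Choose one with $|S|$ as large as possible. Since $y<x$ is arbitrary, it suffices to show that $S$ is a projective geometry isomorphic to an interval of $L$.

Let $j$ be an atom of $S$, let $d_j$ be its least preimage under $\pi$, and let $c\prec d_j$. Then $\pi(c)=0$. Apply (a) to the belief function with all its mass on $d_j$. We get an extension $L'$, embeddable in a power of $L$, and a complementary pair $(a,b)$ in $L'$ with $a\le d_j$ and $a\not\le c$. By (F2), there are a coordinate map $\eta':L'\to L$ and a simple quotient $\pi':L\to S'$ such that $\varphi:=\pi'\eta'$ satisfies $\varphi(a)\not\le\varphi(c)$.

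Let $\theta$ be the kernel of $\varphi|_L$. Neither $\theta$ nor $\ker\pi$ identifies $c$ with $d_j$, so by (F5) their join does not. As $\ker\pi$ is a maximal congruence, $\theta\subseteq\ker\pi$. Hence $(\pi',\eta'\eta)$ is one of the pairs under consideration, and
$$|S|\le|\varphi(L)|\le|S'|\le|S|.$$
We may therefore identify $S'$ with $S$ and $\varphi|_L$ with $\pi$. Then $\varphi$ preserves the bounds, and $0\ne\varphi(a)\le j$. So $j=\varphi(a)$ has the complement $\varphi(b)$, which is a coatom by modularity. Thus no atom of $S$ lies below all coatoms, and $S$ is a projective geometry by (F1).

Let $u$ be the greatest preimage of $0$ under $\pi$. Every element strictly below $d_j$ lies below $u$. Hence $d_j\wedge u\prec d_j$, and so $u\prec u\vee d_j$. Put $v:=\bigvee_j(u\vee d_j)$. By (F1), $[u,v]$ is complemented and $\pi$ maps it onto $S$. If $\pi$ identified $s<t$ in $[u,v]$, it would send a complement of $s$ in $[u,t]$ to $0$, contrary to the choice of $u$. So $[u,v]\cong S$, which proves (c).

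Finally, if $L$ is simple and satisfies (c), then it embeds in one of the intervals. By finiteness, that interval is $L$. The converse is immediate. ∎

### 3.3 Representing belief and plausibility separately

We now let the representation use any member of a class, with no bound on its size or dimension.

**Theorem 3.4.** *Let $\mathcal K$ be a class of finite modular lattices with the separate representation property. Let $\mathcal G$ be the class of projective geometries isomorphic to intervals of members of $\mathcal K$. Then:*

1. *$\mathcal K$ and $\mathcal G$ satisfy the same identities;*
2. *every member of $\mathcal K$ embeds in a complemented modular lattice, possibly infinite, which satisfies these identities.*

*Conversely, for any class of finite projective geometries, the lattices embeddable in finite products of its members form a class with the same identities and with the separate representation property.*

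The converse follows from Corollary 2.3, as in the first part of the preceding proof. The main assertion rests on three lemmas about the following condition, known as section semicomplementation:

> **(S)** If $d\not\le e$, then some nonzero $w\le d$ is disjoint from $e$.

By a *tower* we mean a sequence $L_0\subseteq L_1\subseteq\cdots$ of finite modular lattices, each an extension of the previous one.

**Lemma 3.5.** *Under the hypothesis of Theorem 3.4, every $L_0\in\mathcal K$ starts a tower in $\mathcal K$ whose union $M$ satisfies (S).*

*Proof.* For even $n$, choose $L_{n+1}\in\mathcal K$ representing a belief function on $L_n$ with all masses positive. For odd $n$, do the same with a plausibility function.

Let $d\not\le e$ in $M$. An even step provides a complementary pair $(a,a')$ with $a\le d$ and $a\not\le e$. Put $x:=(a\wedge e)\vee a'$. Then $a\wedge x=a\wedge e\ne a$, so $x\ne1$. An odd step provides a complementary pair $(z,b)$ with $x\le b$. Let
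$$w:=a\wedge(z\vee a').$$
We have $w\le d$ and $w\vee a'=z\vee a'$. Since $a'\le b$ and $z\not\le b$, it follows that $w\ne0$. Moreover $a\wedge e\le b$, so
$$w\wedge e\le a\wedge b\wedge(z\vee a')=a\wedge a'=0.\qquad∎$$

**Lemma 3.6.** *Suppose that the union $M$ of a tower satisfies (S). Let $\sigma_n$ be the join of the atoms of $L_n$. Then every identity which fails in $M$ fails in the interval $[0,\sigma_n]$ of some $L_n$.*

*Proof.* Fix a finite tuple $\bar x$ in $M$, and let $\bar x_n$ be obtained by meeting each entry with $\sigma_n$. For a term $s$, call $w\in M$ *$s$-good* if, for all sufficiently large $n$, every atom of $L_n$ below $w$ lies below $s(\bar x_n)$. Elements below an $s$-good element are $s$-good.

We show by induction on $s$ that every nonzero $w\le s(\bar x)$ lies above a nonzero $s$-good element. If $s$ is a variable, $w$ itself is $s$-good. If $s=s_1\wedge s_2$, apply the induction hypothesis to $s_1$ and then to $s_2$.

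Let $s=s_1\vee s_2$, and put $y_i:=s_i(\bar x)$. If $w\wedge y_i\ne0$ for some $i$, apply the induction hypothesis to this element. So assume $w\wedge y_1=w\wedge y_2=0$.

The element $v:=y_1\wedge(w\vee y_2)$ satisfies $v\vee y_2=w\vee y_2$, so $v\not\le y_2$. By (S) and induction, there is a nonzero $s_1$-good $v_1\le v$ disjoint from $y_2$. Now $v_1,y_2,w$ are pairwise disjoint and $v_1\le y_2\vee w$. By Lemma 3.1, $y_2\wedge(v_1\vee w)\neq0$. By induction, there is a nonzero $s_2$-good $v_2\le y_2\wedge(v_1\vee w)$. Applying Lemma 3.1 to $v_2,v_1,w$ gives
$$w':=w\wedge(v_1\vee v_2)\ne0.$$

Let $n$ be large, and let $z\le w'$ be an atom of $L_n$. Apply Lemma 3.1 inside $L_n$ to $z,v_1,v_2$. This gives atoms $z_i\le v_i$ of $L_n$ with $z\le z_1\vee z_2$. Since $z_i\le s_i(\bar x_n)$, we get $z\le s(\bar x_n)$. So $w'$ is $s$-good, which completes the induction.

Now suppose $s(\bar x)\not\le t(\bar x)$. By (S) and what we have just shown, there is a nonzero $s$-good $w$ disjoint from $t(\bar x)$. For large $n$, take an atom $z\le w$ of $L_n$. Then $z\le s(\bar x_n)$, while $z$ is disjoint from $t(\bar x_n)\le t(\bar x)$. Hence $s(\bar x_n)\not\le t(\bar x_n)$. ∎

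**Lemma 3.7.** *A bounded modular lattice $M$ satisfying (S) embeds in a complemented modular lattice with the same identities.*

*Proof.* For ideals $I,J$ of $M$, write $I\sqsubseteq J$ if every nonzero element of $I$ lies above a nonzero element of $J$. This is a preorder, and $I\sqsubseteq J$ clearly implies $I\cap K\sqsubseteq J\cap K$ for every ideal $K$.

It also implies $I\vee K\sqsubseteq J\vee K$. Indeed, let $0\ne z\le x\vee y$ with $x\in I$ and $y\in K$. If $z\le y$, there is nothing to prove. Otherwise $v:=x\wedge(z\vee y)$ satisfies $v\vee y=z\vee y$, so $v\not\le y$. By (S) and $I\sqsubseteq J$, some nonzero $u\le v$ lies in $J$ and is disjoint from $y$. Then $z':=z\wedge(u\vee y)$ lies in $J\vee K$. It is nonzero, because $z'\vee y=u\vee y\ne y$.

So the equivalence relation associated with $\sqsubseteq$ is a congruence of the ideal lattice. Let $C$ be the quotient. By (F4), it satisfies the identities of $M$. By (S), distinct principal ideals are inequivalent, so $M$ embeds in $C$.

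Given an ideal $I$, choose an ideal $J$ maximal subject to $I\cap J=\{0\}$. Suppose that some $z\ne0$ is disjoint from every element of $I\vee J$. For $x\in I$ and $y\in J$,
$$x\wedge(y\vee z)\le(x\vee y)\wedge(y\vee z)=y\vee((x\vee y)\wedge z)=y,$$
so $x\wedge(y\vee z)=0$. Maximality gives $z\in J$, a contradiction. Hence $M\sqsubseteq I\vee J$, and the classes of $I$ and $J$ are complements in $C$. ∎

*Proof of Theorem 3.4.* The identities of $\mathcal K$ hold in $\mathcal G$. If an identity fails in $L_0\in\mathcal K$, then by Lemmas 3.5 and 3.6 it fails in an interval $[0,\sigma_n]$ of a member of $\mathcal K$. By (F1), this interval is a product of members of $\mathcal G$, and the identity fails in one of them. This proves item 1. The union of a tower in $\mathcal K$ satisfies the identities of $\mathcal K$, so Lemmas 3.5 and 3.7 give item 2. ∎

### 3.4 Representing belief and plausibility jointly

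Theorem 3.4 allows distributive lattices, geometries of bounded dimension and non-Desarguesian planes. The joint property leaves only vector spaces of unbounded dimension. For a prime $p$, let $\mathcal L_p$ be the class of lattices embeddable in $\mathrm{Sub}(\mathbb F_p^k)$ for some $k$.

**Theorem 3.8.** *Every union of classes $\mathcal L_p$ has the joint representation property. Conversely, let $\mathcal K$ be a class of finite modular lattices which has this property and has a member with at least three elements. Then there is a nonempty set $P$ of primes such that:*

1. *for all $p\in P$ and all $k$, $\mathrm{Sub}(\mathbb F_p^k)$ embeds in a member of $\mathcal K$;*
2. *every member of $\mathcal K$ embeds in $\mathrm{Sub}(V)$ for a vector space $V$, possibly infinite-dimensional, over some $\mathbb F_p$ with $p\in P$;*
3. *$\mathcal K$ and $\bigcup_{p\in P}\mathcal L_p$ satisfy the same identities.*

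*If $\mathcal K$ is closed under finite products, then $P$ consists of a single prime.*

The first assertion is immediate from the following lemma.

**Lemma 3.9.** *$\mathcal L_p$ has the joint representation property.*

*Proof.* The class is closed under finite products. By Lemma 2.2, it suffices to realize each type $(d,e)$ over $L\in\mathcal L_p$ in an extension belonging to $\mathcal L_p$.

Passing to a subquotient and extending scalars, we may assume that $\mathrm{Sub}(V)$ is an extension of $L$, where $V$ is finite-dimensional over a finite field $K\supseteq\mathbb F_p$ with $|K|>|L|$. This lattice belongs to $\mathcal L_p$. By counting, a finite $K$-vector space is not a union of at most $|L|$ proper subspaces.

So there is a vector $v\in d$ lying in no $c\in L$ with $d\not\le c$. In particular $v\notin e$. Now consider the space of linear functionals vanishing on $e$. Those vanishing at $v$ form a proper subspace, and so do those vanishing on any given $c\in L$ with $c\not\le e$. Choose $f$ outside these at most $|L|$ subspaces. Then $(Kv,\ker f)$ is a complementary pair of type $(d,e)$. ∎

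Call two nonzero elements *linked* if they are equal or belong to a common diamond.

**Lemma 3.10.** *Let $\mathcal K$ be a class of finite modular lattices with the joint representation property, and let $L_0\in\mathcal K$ have at least three elements. Then $L_0$ starts a tower in $\mathcal K$ whose union $M$ has the following properties.*

1. *$M$ satisfies (S).*
2. *$M$ has arbitrarily large finite Boolean sublattices containing $0$.*
3. *For all nonzero $y_1,\dots,y_k\in M$, there are nonzero $x_j\le y_j$ such that $x_1$ is linked to every $x_j$.*

*Proof.* Let $d\not\le e$ in some $N\in\mathcal K$. By Lemmas 2.4 and 2.2, some representation induces the pair whose masses are concentrated on $d$ and on $e$. Hence so does a representation in a member of $\mathcal K$. Any of its atoms of positive measure, together with its complement, has type $(d,e)$ over $N$.

Obtain $L_{n+1}$ from $L_n$ by finitely many successive extensions in $\mathcal K$. First represent a belief function on $L_n$ with all masses positive. Then, for each $d\not\le e$ in $L_n$, add a pair of type $(d,e)$ over the current lattice. This pair also has type $(d,e)$ over $L_n$.

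A pair $(a,b)$ of type $(d,e)$ satisfies $0\ne a\le d$ and $a\wedge e\le a\wedge b=0$, which gives item 1. The first extension of $L_n$ contains a Boolean algebra with the same bounds and at least $|L_n|-1$ atoms. So $|L_{n+1}|\ge2^{|L_n|-1}>|L_n|$, which gives item 2.

For item 3, first take two nonzero elements $x,y$. If $x\wedge y\ne0$, use this element twice. Otherwise, a pair of type $(x\vee y,x)$ over some $L_n$ containing $x,y$ provides $a\le x\vee y$ with $a\wedge x=0$ and $a\not\le y$. By (S), some nonzero $u\le a$ is disjoint from $y$. Lemma 3.1, applied to $u,x,y$, gives linked elements below $x$ and $y$.

Now suppose that $x_1,\dots,x_{k-1}$ have been found. Choose linked elements $x_1'\le x_1$ and $x_k\le y_k$. For $j<k$, replace $x_j$ by $x_1'$ if $x_j=x_1$. Otherwise there is a diamond $(x_1,x_j,c)$, and Lemma 3.1, applied to $x_1',x_j,c$, gives an element below $x_j$ linked to $x_1'$. This completes the induction. ∎

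*Proof of Theorem 3.8.* Let $L_0\in\mathcal K$ have at least three elements, and take the tower of Lemma 3.10. By Lemma 3.7 and (F3), $M$ embeds in a product of projective geometries.

Let us show that each $L_n$ embeds in a single factor. For each $d\not\le e$ in $L_n$, choose a nonzero element of $M$ below $d$ and disjoint from $e$. List these elements as $y_1,\dots,y_k$, and take $x_1,\dots,x_k$ as in Lemma 3.10(3). Some coordinate map $\varphi$ satisfies $\varphi(x_1)\ne\varphi(0)$. Since $M_3$ is simple, $\varphi(x_j)\ne\varphi(0)$ for all $j$, and so $\varphi(y_j)\neq\varphi(0)$. If $y_j$ was chosen for $d\not\le e$, then $\varphi(d)\le\varphi(e)$ would give $\varphi(y_j)=\varphi(y_j\wedge e)=\varphi(0)$. So $\varphi$ is injective on $L_n$.

For large $n$, the lattice $L_n$ has length at least $4$. By (F3), it embeds in the subspace lattice of a vector space over a division ring. Restrict scalars to the prime field $F_n$, and factor out the image of $0$. We obtain an embedding $L_n\to\mathrm{Sub}(V_n)$ preserving $0$, where $V_n$ is a vector space over $F_n$.

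Next we determine $F_n$. For $k\ge3$, apply Lemma 3.10(3) to $k$ distinct atoms of a Boolean sublattice containing $0$. This gives independent elements $x_1,\dots,x_k$ and diamonds $(x_1,x_j,c_j)$ in $M$. Let $Q_k$ be the sublattice which they generate. For all large $n$ we have $Q_k\subseteq L_n$, and Lemma 3.2 gives
$$Q_k\cong\mathrm{Sub}(F_n^k).$$
The lattice $Q_3$ is finite and does not depend on $n$. Hence there is one prime $p$ such that $F_n=\mathbb F_p$ for all large $n$. Thus every $\mathrm{Sub}(\mathbb F_p^k)$ embeds in a member of $\mathcal K$, and $L_0$ embeds in a subspace lattice over $\mathbb F_p$.

Let $P$ collect these primes as $L_0$ varies. Items 1 and 2 follow, the case of two-element members being trivial. Now $\mathrm{Sub}(V)$ is isomorphic to the ideal lattice of the lattice of finite-dimensional subspaces of $V$. By (F4), it therefore satisfies the identities of $\mathcal L_p$ when $V$ is a space over $\mathbb F_p$. This gives item 3.

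Finally, let $\mathcal K$ be closed under finite products, and $p,q\in P$. By items 1 and 2, $\mathrm{Sub}(\mathbb F_p^3)$ and $\mathrm{Sub}(\mathbb F_q^3)$ embed in a subspace lattice over one field $\mathbb F_r$. For each of them, factor out the image of its zero and apply Lemma 3.2 to its standard generators. This yields $p=r=q$. ∎

In particular, the classes $\mathcal L_p$ are exactly the minimal classes of finite modular lattices which are closed under sublattices, have a member with at least three elements, and have the joint representation property.

### 3.5 Dropping the modular law

One might expect that, outside modularity, joint representation forces us to give up all identities. This is not so. Call an identity *nontrivial* if it fails in some lattice.

**Proposition 3.11.** *Every nontrivial lattice identity has a nontrivial consequence whose finite models have the joint representation property.*

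*Proof.* Let $\mathcal B$ be the class of finite bounded homomorphic images of free lattices, in McKenzie's sense. We need only the following facts (see [5, Chapter II]).

- $\mathcal B$ is closed under homomorphic images, finite products and the doubling of an element, and satisfies no nontrivial identity (McKenzie [16], Day [3]).
- For each subdirectly irreducible $T\in\mathcal B$, there is an identity $\varepsilon_T$ which holds in a variety of lattices iff that variety omits $T$ [16].

Here, doubling $x$ replaces it by a pair $x_0\prec x_1$, both of which compare with other elements as $x$ did. By Jónsson's lemma [15], a finite lattice fails $\varepsilon_T$ iff one of its sublattices maps onto $T$.

Let $\varepsilon$ be nontrivial, and choose a subdirectly irreducible $S\in\mathcal B$ in which it fails. Let $u\prec v$ be a pair identified by every nontrivial congruence of $S$. Obtain $T\in\mathcal B$ from $B:=S\times\{0,1\}^4$ by doubling $x:=(v,1,1,0,0)$. As $T$ maps onto $S$, it fails $\varepsilon$.

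Every element of $T$ is a join or a meet of two other elements. Indeed, each element of $B$ has two $1$s or two $0$s among its last four coordinates. This settles the elements other than $x_0,x_1$. Since $x$ has both, $x_0$ is such a join and $x_1$ is such a meet.

Let us show that $T$ is subdirectly irreducible. Let $\theta_0$ be the kernel of $T\to B$, which identifies only $x_0$ and $x_1$, and let $\theta\ne\theta_0$ be a nontrivial congruence. Then $\theta\vee\theta_0$ induces a nontrivial congruence on $B$. This is a product of congruences of the five factors. So it identifies $x$ with an element $y$ obtained by changing one coordinate: $v$ to $u$, $1$ to $0$, or $0$ to $1$. If $y<x$, then $y\prec x_0$, and $\theta$ identifies this pair by (F5). The map
$$t\mapsto\big(t\vee(0,0,0,1,0)\big)\wedge\big(t\vee(0,0,0,0,1)\big)$$
fixes $y$ and sends $x_0$ to $x_1$. Hence $\theta\supseteq\theta_0$. If $y>x$, argue dually with the second and third coordinates.

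Thus $\varepsilon_T$ exists. It is nontrivial, and it follows from $\varepsilon$ because the models of $\varepsilon$ omit $T$.

Suppose that a finite lattice $L\cup\{z\}$ arises from $L$ by an insertion, and that one of its sublattices $N$ maps onto $T$. The image of $N\cap L$ is a sublattice of $T$ missing at most one element. That element is a join or a meet of two others, so $N\cap L$ maps onto $T$. Hence insertions preserve $\varepsilon_T$ in finite lattices. So do products, and Lemmas 2.2 and 2.4 give the joint representation property. ∎

## 4 Example: a database with five objects

In this section, we illustrate the difference between keeping all the laws of a database and keeping the modular law.

*The scenario.* A database contains five films $1,\dots,5$ and five features, whose extensions are $\{1\}$, $\{2\}$, $\{1,2,3\}$, $\{3,4\}$ and $\{3,5\}$. Its concept lattice $L$ has eight elements, with extensions
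$$\varnothing,\quad 1,\quad 2,\quad 3,\quad 123,\quad 34,\quad 35,\quad 12345.$$
It consists of two copies of $M_3$ sharing the pair $3\prec123$, and it is simple and modular. The concept $3$ has no complement. A user's evidence assigns positive mass to this concept.

**Case 1. Keeping all the laws.** Suppose that the user's belief function is represented in a lattice $L'$ which embeds in a power of $L$. Then $L'$ contains a nonzero complemented element $a\le3$. Some coordinate map $\varphi:L'\to L$ separates $a$ from the bottom element, so it is not constant on $L$. As $L$ is finite and simple, $\varphi|_L$ is an automorphism. It fixes $3$, which is the only atom without a complement. So $\varphi(a)=3$, and $3$ has a complement, a contradiction.

**Case 2. Keeping the modular law.** Regard $3$ as a point of the Fano plane. Take $123$, $34$ and $35$ to be the three lines through it, and $1$ and $2$ to be the other points of the first line. This makes $\mathrm{Sub}(\mathbb F_2^3)$ a complemented extension of $L$. By Corollary 2.3, the user's belief function is represented in a power of this plane. By Lemma 3.9, every pair of inner and outer measures on $L$ is induced by a representation in a member of $\mathcal L_2$.

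## 5 Example: a belief function with no modular representation

Theorem 3.4 detects obstructions by iterating the representation. Here we give one which appears at the first step. The computation uses the classical encoding of multiplication by $2$ as a lattice term (cf. [13]).

*The database.* Let the objects and the features both be the elements of $(\mathbb Z/4\mathbb Z)^3$. An object has a feature when their scalar product is zero. By duality for finite abelian groups, the concept lattice $L$ is the lattice of all subgroups, which is modular. We write $\langle ijk\rangle$ for the subgroup generated by $(i,j,k)$, and put $d:=\langle200\rangle$.

**Proposition 5.1.** *In a modular extension of $L$, no nonzero element below $d$ has a complement. Hence no belief function with $\mathsf{bel}(d)>0$ is represented in a modular lattice.*

*Proof.* Put $x_1:=\langle100\rangle$, $x_2:=\langle010\rangle$, $x_3:=\langle001\rangle$, $c_2:=\langle130\rangle$ and $c_3:=\langle103\rangle$. In $L$ we compute
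$$\begin{aligned}
q&:=(c_2\vee x_3)\wedge(c_3\vee x_2)=\langle133\rangle,\\
s&:=(c_2\vee c_3)\wedge(x_2\vee x_3)=\langle013\rangle,\\
r&:=(q\vee s)\wedge(x_1\vee x_2)=\langle120\rangle.
\end{aligned}$$
Notice that $d\le r$ and $x_2\wedge r=0$.

Suppose that $(a,b)$ is a complementary pair with $a\le d$ in a modular extension. Put $y:=b\wedge x_1$. Then $a\vee y=x_1$, so $y\ne0$. Define
$$y_2:=x_2\wedge(y\vee c_2),\qquad y_3:=x_3\wedge(y\vee c_3),\qquad z:=c_3\wedge(y\vee x_3).$$
By Lemma 3.1, $y\le y_2\vee c_2$ and $y\le y_3\vee z$. Since $y_2\le x_2$, modularity gives successively
$$\begin{aligned}
z&\le(y_2\vee c_2\vee x_3)\wedge(c_3\vee x_2)=y_2\vee q,\\
y_3&\le(y_2\vee c_2\vee c_3)\wedge(x_2\vee x_3)=y_2\vee s,\\
y&\le(y_2\vee q\vee s)\wedge(x_1\vee x_2)=y_2\vee r.
\end{aligned}$$
As $a\le r$, we get $x_1=a\vee y\le y_2\vee r$. Therefore
$$\langle020\rangle=x_2\wedge(x_1\vee r)\le x_2\wedge(y_2\vee r)=y_2\le y\vee c_2.$$
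Since $d\le\langle020\rangle\vee c_2$, it follows that $d\le x_1\wedge(y\vee c_2)=y$. So $a\le y\le b$, a contradiction. ∎

Thus the class of all finite modular lattices lacks the separate representation property, although both the finite distributive lattices and all finite lattices have it.

## 6 Conclusion

We have determined the sets of identities that a class of finite modular lattices can have if it represents belief and plausibility along embeddings preserving meets, joins and bounds. Separate representation leads to the identities of finite projective geometries. Apart from the class of two-element lattices, joint representation leads to those of vector spaces of positive characteristic.

*From identities to membership.* Theorems 3.4 and 3.8 determine the identities of a class exactly, but they do not determine its members. The complemented lattices and vector spaces that they provide may be infinite, and we do not know whether finite ones always suffice. A positive answer for Theorem 3.8 would show that the unions of the classes $\mathcal L_p$ are the only classes covered by that theorem which are closed under sublattices.

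*Belief without plausibility.* In Theorem 3.3, representing belief functions is equivalent to representing plausibility functions. Lemma 3.5 uses both hypotheses, and we do not know whether Theorem 3.4 holds under the first alone.
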